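# On the Global Convergence and Worst-Case Complexity of Soft-Max Policy Gradient for General Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for soft-max policy gradient (PG) with a concave utility have relied on an invertibility assumption that the tabular soft-max policy does not satisfy. We prove that no such assumption is needed. In every finite discounted MDP, from every initial distribution, and for every smooth concave utility, tabular soft-max PG converges to the optimal value. This holds with exact gradients, and almost surely for single-trajectory REINFORCE and for truncated variance-reduced PG. After a finite burn-in, the variance-reduced method needs $\tilde{\mathcal O}(\epsilon^{-2})$ trajectories, with no distribution mismatch coefficient. We also bound the worst-case running time for cumulative rewards. If the initial distribution covers all states, the time is at most doubly exponential, which nearly matches the known lower bound. Without coverage, it is bounded above and below by towers of exponentials whose heights are polynomial in the horizon.

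## 1 Introduction

This paper asks whether the basic policy gradient method finds an optimal policy, and how long it takes. We work in a finite discounted Markov decision process (MDP) with the tabular soft-max policy
$$\pi_\theta(a|s)=\frac{\exp\theta(s,a)}{\sum_b\exp\theta(s,b)}.\tag{1}$$
The objective is a *general utility* of the occupancy measure:
$$\max_\theta\ R(\theta):=F(\lambda^{\pi_\theta}),\qquad \lambda^\pi(s,a):=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a\mid\pi,\ s_0\sim\xi).\tag{2}$$
Here $F$ is concave, $\xi$ is the initial distribution, and $H:=1/(1-\gamma)$ denotes the effective horizon.

For linear $F$, Agarwal et al. [2] proved that exact gradient ascent reaches the optimal value when $\xi$ gives positive mass to every state. They asked whether this condition can be dropped. Under the same condition, Mei et al. [3] obtained an $\mathcal O(1/k)$ rate. Its constant depends on the smallest probability that the iterates ever give to an optimal action. Li et al. [4] then showed that the running time can be doubly exponential in $H$. We know of no explicit upper bound that accompanies their result.

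For nonlinear $F$, Zhang, Ni, Yu, Szepesvári and Wang [1] introduced the truncated variance-reduced method TSIVR-PG and derived an $\tilde{\mathcal O}(\epsilon^{-2})$ global sample complexity. They assume that $\theta\mapsto\lambda^{\pi_\theta}$ has uniformly Lipschitz local inverses. For the policy (1), their assumption holds only if every policy is optimal (Proposition 5.3). Barakat et al. [5] avoided it for the direct parameterization and left the soft-max case open. To our knowledge, even asymptotic convergence with exact gradients was unsettled.

**Main results.**

- Soft-max PG converges to the optimal value of (2) for every MDP, every $\xi$, and every smooth concave $F$. No regularizer or exploration device is used. This covers exact gradients, REINFORCE, and a variant of TSIVR-PG. The linear case answers the question of [2].
- With stepsize $\eta$, the gap after $k$ exact steps is eventually $\mathcal O(|\mathcal S||\mathcal A|/(\eta k))$. The $\tilde{\mathcal O}(\epsilon^{-2})$ bound of [1] holds without their invertibility assumption, up to an additive burn-in that is independent of $\epsilon$.
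- No fixed number of nested exponentials bounds the burn-in. On a deterministic MDP with $n+1$ states and two actions, constant accuracy takes a tower of $n-\mathcal O(\log n)$ exponentials.
- For cumulative rewards and exact gradients, a tower of height $\tilde{\mathcal O}(H^2)$ always suffices. If $\xi$ has full support, doubly exponential time suffices, so the lower bound of [4] is nearly tight.

**Technical contribution.**

- Nonlinear utilities destroy the state-wise monotonicity on which the linear theory rests. We compare the iterates with their own limit points. This gives a convergence rate *before* the limit is known to be optimal, and that rate makes all violations of monotonicity summable.
- In the coordinates $e^{-\theta(s,a)}$, all actions at a state move according to one common clock. This clock cannot stop, although it may run logarithmically slowly relative to the clock of the preceding state. These two facts give the convergence theorem and the towers.

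## 2 Related Works

For cumulative rewards, [6] extended the analysis of exact soft-max PG to arbitrary constant stepsizes. Almost sure convergence of the sampled method is known for bandits [7] and finite-horizon MDPs [8]. Those proofs show that every action is tried infinitely often, a property we also need. For log-linear policies, global convergence depends on the features [9].

Hidden convexity was used for general utilities in [10] and developed in [1, 11, 12, 13]. These analyses require a regular inverse of the occupancy map. Recent work weakens the assumptions behind variance reduction [14] and proves near-optimal rates under gradient domination [15]. A uniform gradient domination inequality without an additive bias also fails for (1). Algorithms with explicit exploration solve concave utility problems with polynomially many samples [16, 17]. Our subject is the gradient method without such additions.

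Several of our ingredients have earlier sources. The conservation of $\sum_a\theta(s,a)$ is used in [2]. The coordinates $e^{-\theta}$ are suggested by the correspondence between reparameterized gradient flow and mirror descent [18]. One summability estimate follows the Łojasiewicz telescoping argument [19]. Our hard instance is modeled on the chain with which Coquelin and Munos [20] exhibited tower-type behavior of the UCT tree search algorithm.

## 3 Problem Formulation

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. The occupancy measures form a polytope $\Lambda$, the convex hull of those of deterministic policies. Write $R^*=\max_\Lambda F$ and $\lambda(\theta)=\lambda^{\pi_\theta}$. The state occupancy $d^\pi(s)=\sum_a\lambda^\pi(s,a)$ satisfies
$$d^\pi(s')=\xi(s')+\gamma\sum_{s,a}P(s'|s,a)\lambda^\pi(s,a).\tag{3}$$
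A state is *reachable* if $d^\pi(s)>0$ for some $\pi$. Norms without a subscript are Euclidean.

For a reward vector $r$, let $V_r^\pi$, $Q_r^\pi$ and $A_r^\pi=Q_r^\pi-V_r^\pi$ be the value, action-value and advantage functions. Put $G(\theta,r)=\nabla_\theta\langle r,\lambda(\theta)\rangle$. We use the soft-max gradient formula and the performance difference identity (see [2]):
$$G(\theta,r)(s,a)=\lambda^{\pi_\theta}(s,a)A_r^{\pi_\theta}(s,a),\qquad \sum_aG(\theta,r)(s,a)=0,\tag{4}$$
$$\langle r,\mu-\lambda^\pi\rangle=\sum_{s,a}\mu(s,a)A_r^\pi(s,a)\qquad(\mu\in\Lambda).\tag{5}$$
By the chain rule, $\nabla R(\theta)=G(\theta,r)$ for the *quasi-reward* $r=\nabla F(\lambda(\theta))$.

**Example 3.1 (Cumulative reward).** $F(\lambda)=\langle r,\lambda\rangle$.

**Example 3.2 (Exploration).** $F(\lambda)=\sum_s\log(\sigma+\sum_a\lambda(s,a))$ with $\sigma>0$. This utility, with the policy (1), is the nonlinear experiment of [1].

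**Example 3.3 (Set constraint).** $F(\lambda)=-\operatorname{dist}(M\lambda,U)^2$ for a matrix $M$ and a closed convex set $U$.

Continuing the logarithm or the square linearly outside its range on $\Lambda$ makes these examples satisfy Assumption 5.1 below.

## 4 The Algorithms

For iterates $\theta_1,\theta_2,\dots$, we write $\pi_k,\lambda_k,d_k$ for the policy and its occupancies, and set $r_k=\nabla F(\lambda_k)$ and $g_k=\nabla R(\theta_k)$. The basic method is gradient ascent with errors $e_k$:
$$\theta_{k+1}=\theta_k+\eta(g_k+e_k).\tag{6}$$

### 4.1 PG Estimation

A trajectory $\tau=(s_t,a_t)_{t<T}$ starts from $\xi$. Its length $T\ge1$ is drawn independently, with $\mathbb P(T>t)=\gamma^t$. With $\mathbf e_{sa}$ denoting a coordinate vector, define
$$\hat\lambda(\tau)=\sum_{t<T}\mathbf e_{s_ta_t},\qquad \hat g(\tau|\theta,r)=\langle r,\hat\lambda(\tau)\rangle\sum_{t<T}\nabla_\theta\log\pi_\theta(a_t|s_t),\qquad \omega(\tau|\theta,\theta')=\prod_{t<T}\frac{\pi_{\theta'}(a_t|s_t)}{\pi_\theta(a_t|s_t)}.$$
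Under $\pi_\theta$, the estimators $\omega\hat\lambda(\tau)$ and $\omega\hat g(\tau|\theta',r)$ have means $\lambda(\theta')$ and $G(\theta',r)$.

### 4.2 REINFORCE and Its Variance-Reduced Version

**Algorithm 1 (REINFORCE).** Start from any $\theta_1$ and $\tilde\lambda_1$. At iteration $k$, set $\tilde r_k=\nabla F(\tilde\lambda_k)$, draw one trajectory $\tau_k$ under $\pi_k$, and update
$$\theta_{k+1}=\theta_k+\eta_k\hat g(\tau_k|\theta_k,\tilde r_k),\qquad \tilde\lambda_{k+1}=\tilde\lambda_k+k^{-1/2}\big(\hat\lambda(\tau_k)-\tilde\lambda_k\big).$$

The second algorithm uses the recursion and the truncated step of TSIVR-PG [1]. We use the estimators above, double the epochs, and draw separate batches for the two estimates. Batch sizes scale with the squared step length, as in the analysis of SPIDER [21].

**Algorithm 2 (TSIVR-PG with doubling epochs).** Epoch $i\ge1$ consists of the iterations $2^{i-1}\le k<2^i$. Put $N_i=i^44^i$. Each iteration draws two independent batches under $\pi_k$, whose averages are denoted $\operatorname{avg}_1$ and $\operatorname{avg}_2$. Throughout, $\tilde r_k=\nabla F(\tilde\lambda_k)$.

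1. If $k=2^{i-1}$, use batches of size $N_i$. Set $\tilde\lambda_k=\operatorname{avg}_1\hat\lambda(\tau)$ and $\tilde g_k=\operatorname{avg}_2\hat g(\tau|\theta_k,\tilde r_k)$.
2. Otherwise use batches of size $B_k=1+\lfloor2^iN_i\|\theta_k-\theta_{k-1}\|^2\rfloor$. With $\omega=\omega(\tau|\theta_k,\theta_{k-1})$, set
$$\tilde\lambda_k=\tilde\lambda_{k-1}+\operatorname{avg}_1\big[(1-\omega)\hat\lambda(\tau)\big],$$
$$\tilde g_k=\tilde g_{k-1}+\operatorname{avg}_2\big[\hat g(\tau|\theta_k,\tilde r_k)-\omega\,\hat g(\tau|\theta_{k-1},\tilde r_{k-1})\big].$$
3. Let $\theta_{k+1}-\theta_k$ be the projection of $\eta\tilde g_k$ onto the ball of radius $1/(8H)$ around the origin.

## 5 Convergence and Sample Efficiency

### 5.1 Convergence Towards Global Optimality

Our only assumption is the smoothness and concavity required in [1]. It is in force throughout this section.

**Assumption 5.1.** $F$ is concave on $\mathbb R^{|\mathcal S||\mathcal A|}$, $\|\nabla F\|_\infty\le\ell$, and $\nabla F$ is $L$-Lipschitz, where $\ell,L>0$.

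**Lemma 5.2** ([1, Lemmas 5.3 and 5.6], specialized to (1))**.** For every initial distribution:

- The gradient and Hessian of $\log\pi_\theta(a|s)$ have norm at most $2$, and $|\log\omega(\tau|\theta,\theta')|\le2T\|\theta-\theta'\|$.
- $\|G(\theta,r)\|\le2H^2\|r\|_\infty$ and $\|\lambda(\theta)-\lambda(\theta')\|_1\le2H^2\|\theta-\theta'\|$.
- $\nabla R$ is Lipschitz with constant $L_\theta:=4LH^4+16\ell H^3$.

In particular, $\theta\mapsto V_r^{\pi_\theta}(s)$ has a bounded Lipschitz gradient for each $r$ and $s$.

The overparameterization condition [1, Assumption 5.11] implies the hypothesis of the next proposition.

**Proposition 5.3.** Let $\lambda^*$ maximize $F$ on $\Lambda$. Suppose there is a constant $C$ such that, for every $\theta$ and all small $t>0$, some $\theta'$ satisfies $\lambda(\theta')=(1-t)\lambda(\theta)+t\lambda^*$ and $\|\theta'-\theta\|\le Ct$. Then $F$ is constant on $\Lambda$.

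We replace that condition by an inequality that holds automatically.

**Lemma 5.4.** Let $(\theta_k)$ be any sequence with $R(\theta_k)\to R_\infty$, $g_k\to0$ and $\lambda_{k+1}-\lambda_k\to0$. There is a vector $\bar r$ such that, for all large $k$,
$$R_\infty-R(\theta_k)+\frac1{2L}\|r_k-\bar r\|^2\le\|g_k\|_1.\tag{7}$$

The following deterministic definition covers all three methods.

**Definition 5.5.** Consider a sequence
$$\theta_{k+1}=\theta_k+\eta_kG_k+\zeta_k,\qquad G_k=G(\theta_k,\tilde r_k),$$
and put $\chi_k=\|\tilde r_k-r_k\|$. The sequence is *admissible* if the following hold.

- **(A1)** The stepsizes are positive and bounded, $\sum\eta_k=\infty$, $\chi_k\to0$, and $\sum\eta_k\chi_k^{3/2}<\infty$.
- **(A2)** The series $\sum\zeta_k$, $\sum\|\zeta_k\|^2$ and $\sum\langle\nabla_\theta V_r^{\pi_k}(s),\zeta_k\rangle$ converge, the last for every $r$ and $s$.
- **(A3)** $R(\theta_{k+1})\ge R(\theta_k)+\frac{\eta_k}2\|g_k\|^2-b_k$, where $\sum b_k$ converges and its tails $\beta_k=\sum_{j\ge k}b_j$ satisfy $\sum\eta_k|\beta_k|^{3/2}<\infty$.

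The main step shows that the advantages converge, even at states whose occupancy vanishes.

**Lemma 5.6.** Let the sequence be admissible.

**(i)** $R(\theta_k)$ has a limit $R_\infty$. For large $k$, the numbers $D_k=R_\infty-R(\theta_k)+\beta_k$ satisfy
$$D_k-D_{k+1}\ge\frac{\eta_k}2\|g_k\|^2,\qquad 0\le D_k\le\|g_k\|_1+|\beta_k|.\tag{8}$$

**(ii)** $G_k\to0$, and $A_k(s,a):=A^{\pi_k}_{\tilde r_k}(s,a)$ converges for every $(s,a)$.

The clock argument then identifies the sign of the limit.

**Lemma 5.7.** For an admissible sequence, every reachable state $s$ and every action $a$ satisfy $\sum_k\eta_k\lambda_k(s,a)=\infty$ and $\lim_kA_k(s,a)\le0$.

**Theorem 5.8.** Every admissible sequence satisfies $R(\theta_k)\to R^*$.

### 5.2 Rates and Sample Efficiency

The next results hold for every MDP, every $\xi$, and every initialization.

**Theorem 5.9.** Run (6) with $0<\eta\le1/L_\theta$ and $\sum_k(\|e_k\|+k\|e_k\|^2)<\infty$, for instance with exact gradients. Then
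$$\limsup_{k\to\infty}\ k\,\big(R^*-R(\theta_k)\big)\le8\kappa,\qquad\text{where }\kappa:=\frac{|\mathcal S||\mathcal A|}{\eta}.$$

The order $1/k$ cannot be improved, even for linear $F$ [3]. The constant depends on neither $P$ nor $\xi$.

**Theorem 5.10.** Run Algorithm 1 with deterministic stepsizes $0<\eta_k=\mathcal O(k^{-3/4})$ such that $\sum\eta_k=\infty$. Then $R(\theta_k)\to R^*$ almost surely.

Variance reduction makes the errors small enough to keep the rate of exact ascent.

**Lemma 5.11.** If $\eta\le1/L_\theta$, Algorithm 2 has the form (6) with $\mathbb E\|e_k\|^2\le C/N_i$ in epoch $i$. Here $C$ is a polynomial in $H,\ell,L$.

**Theorem 5.12.** Run Algorithm 2 with $0<\eta\le1/L_\theta$. There is an almost surely finite random variable $n_0$ with the following property. For every $\epsilon\in(0,\kappa/2)$, all iterates computed after
$$n_0+\mathcal O\!\left(\frac{|\mathcal S||\mathcal A|\,\kappa^2}{\epsilon^2}\log^4\frac\kappa\epsilon\right)$$
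trajectories are $\epsilon$-optimal. The implied constant is absolute.

## 6 Worst-Case Complexity

In this section $F(\lambda)=\langle r,\lambda\rangle$. The two theorems use rewards in $[0,1]$ and the uniform initial policy, $\theta_1=0$. Write $\exp^{(j)}$ for the $j$-fold iterate of the exponential function.

### 6.1 A Tower Lower Bound

**Theorem 6.1.** For $n\ge30$, put $n'=n-1-\lceil\log_{3/2}(540n)\rceil$. There is a deterministic MDP with $n+1$ states, two actions, one initial state and $H=10n$ on which
$$R^*-R(\theta_k)>\tfrac15\qquad\text{for all }k<\exp^{(n')}(1)$$
in each of the following cases:

**(i)** for (6), if $\eta\le1$ and $\eta\sum_k\|e_k\|\le1/8$;

**(ii)** for Algorithm 1, with probability at least $1-\delta$, if all $\eta_k\le1/(240n\log(n/\delta))$.

With 31 states, exact ascent already needs more than $10^{10^6}$ steps. By Lemma 5.11 and Markov's inequality, case (i) also covers Algorithm 2 with probability $1-\delta$ when $\eta\le\delta/\operatorname{poly}(n)$. Hence the burn-in in Theorem 5.12 cannot be removed.

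### 6.2 Explicit Upper Bounds

**Theorem 6.2.** Run exact gradient ascent with $0<\eta\le H^{-2}$. Let $\epsilon\in(0,1)$ and $J=\lceil H\log(4H/\epsilon)\rceil$.

**(i)** If $\xi_{\min}:=\min_s\xi(s)>0$, the policy is $\epsilon$-optimal at every state after at most
$$\frac1\eta\left(\frac{40H^3}{\epsilon\,\xi_{\min}}\right)^{2|\mathcal A|^J}\quad\text{steps}.$$

**(ii)** For every $\xi$, we have $R^*-R(\theta_k)\le\epsilon$ after at most
$$\frac1\eta\exp^{(2J(J+2))}\!\left(\frac{20|\mathcal S||\mathcal A|H^2}{\epsilon}\right)\quad\text{steps}.$$

With at most three actions, uniform $\xi$ and constant accuracy, the lower bound of [4] is $\eta^{-1}|\mathcal S|^{2^{\Omega(H)}}$. In that regime, part (i) gives $\eta^{-1}|\mathcal S|^{2^{\mathcal O(H\log H)}}$. Without coverage, the tower height at constant accuracy lies between $\Omega(H)$ and $\mathcal O(H^2\log^2H)$.

We do not determine the exact height. We also give no explicit burn-in bound for nonlinear $F$, and Assumption 5.1 excludes unsmoothed entropy.

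The tabular form matters. In the spirit of [9], the next example shows that being able to represent every positive policy is not enough.

**Proposition 6.3.** Consider a three-armed bandit with rewards $(0,-1,1)$ and logits $(0,u,2u+v)$. Gradient ascent on the expected reward in $(u,v)$, with stepsize at most $1$ and started at $u\le-5$, $v\le0$, has negative expected reward forever.

## A Proof of Proposition 5.3 and Lemma 5.4

**Proof of Proposition 5.3.** Concavity gives $R(\theta')-R(\theta)\ge t(R^*-R(\theta))$. Letting $t\to0$ yields $R^*-R(\theta)\le C\|\nabla R(\theta)\|$. By (4), the gradient tends to zero when $\pi_\theta$ tends to a deterministic policy. Thus every deterministic policy is optimal. Their occupancy measures have convex hull $\Lambda$, so concavity gives $F=R^*$ on $\Lambda$. ∎

**Proof of Lemma 5.4.** Let $\Omega\subset\Lambda$ be the set of limit points of $(\lambda_k)$. It is connected, because the sequence is bounded and its increments vanish. Moreover $F=R_\infty$ on $\Omega$. Each $\mu\in\Omega$ has the relatively open neighborhood
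$$U_\mu=\{\lambda\in\Lambda:\ \lambda(s,a)>\mu(s,a)/2\text{ whenever }\mu(s,a)>0\}.$$
If $\lambda_k\in U_\mu$, then $\mu\le2\lambda_k$. By (5) and (4),
$$\langle r_k,\mu-\lambda_k\rangle=\sum_{s,a}\mu(s,a)A^{\pi_k}_{r_k}(s,a)\le2\sum_{s,a}[g_k(s,a)]_+=\|g_k\|_1.$$
The last equality holds because the entries of $g_k$ sum to zero. A concave function with an $L$-Lipschitz gradient satisfies
$$F(\mu)\le F(\lambda_k)+\langle r_k,\mu-\lambda_k\rangle-\frac1{2L}\|r_k-\nabla F(\mu)\|^2.$$
Hence, whenever $\lambda_k\in U_\mu$,
$$R_\infty-R(\theta_k)+\frac1{2L}\|r_k-\nabla F(\mu)\|^2\le\|g_k\|_1.\tag{9}$$

Let $\mu'\in\Omega\cap U_\mu$. Passing to the limit in (9) along a subsequence with $\lambda_k\to\mu'$ gives $\nabla F(\mu')=\nabla F(\mu)$. So $\nabla F$ is locally constant on the connected set $\Omega$, and it takes a single value $\bar r$ there. The open set $\bigcup_\mu U_\mu$ contains $\Omega$, so it contains $\lambda_k$ for all large $k$. Now (9) gives (7). ∎

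## B Proof of Lemma 5.6

**Step 1. The gradients vanish.** By (A3), the bounded sequence $R(\theta_k)-\beta_k$ increases by at least $\frac{\eta_k}2\|g_k\|^2$ at step $k$. Let $R_\infty$ be its limit. Then $R(\theta_k)\to R_\infty$ and $D_k\downarrow0$, and the first inequality in (8) holds.

The vectors $G_k$ are bounded in norm by some $M$. Fix $c>0$, and let $k'\ge k$ be the first index with $\sum_{j=k}^{k'}\eta_j\ge c$. Some $j\in[k,k']$ has $\|g_j\|^2\le2D_k/c$. Since $\sum\zeta_k$ converges, $\|\theta_j-\theta_k\|\le Mc+o(1)$. Thus $\limsup\|g_k\|\le L_\theta Mc$. As $c$ is arbitrary, $g_k\to0$.

We have $\|G_k-g_k\|\le2H^2\chi_k$. Therefore $G_k\to0$ and $\lambda_{k+1}-\lambda_k\to0$. Lemma 5.4 now gives, for large $k$,
$$D_k+\frac1{2L}\|r_k-\bar r\|^2\le\|g_k\|_1+|\beta_k|.\tag{10}$$
This proves (i), and it shows that $r_k$ and $\tilde r_k$ tend to $\bar r$.

**Step 2. A summability estimate.** Let $C=1+\sqrt{|\mathcal S||\mathcal A|}$. If $k$ is large and $\|g_k\|>|\beta_k|$, then $0<D_k\le C\|g_k\|$ by (8). Consequently
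$$\eta_k\|g_k\|^{3/2}\le\sqrt C\,\frac{\eta_k\|g_k\|^2}{\sqrt{D_k}}\le2\sqrt C\,\frac{D_k-D_{k+1}}{\sqrt{D_k}}\le4\sqrt C\big(\sqrt{D_k}-\sqrt{D_{k+1}}\big).$$
The other large indices contribute at most $\sum\eta_k|\beta_k|^{3/2}$. Hence $\sum\eta_k\|g_k\|^{3/2}<\infty$. By (10), also $\sum\eta_k\|r_k-\bar r\|^3<\infty$.

By (A1), both sums remain finite when $g_k,r_k$ are replaced by $G_k,\tilde r_k$. Hölder's inequality and the boundedness of $\eta_k$ and $G_k$ give
$$\sum_k\eta_k\|G_k\|\,\|\tilde r_k-\bar r\|<\infty,\qquad\sum_k\eta_k^2\|G_k\|^2<\infty.\tag{11}$$

**Step 3. All values converge.** Fix a state $s$ and set $W(\theta)=V^{\pi_\theta}_{\bar r}(s)$. Let $G^s$ denote the map $G$ when the initial distribution is concentrated at $s$, so that $\nabla W(\theta)=G^s(\theta,\bar r)$.

By (4), corresponding entries of $G^s(\theta_k,\tilde r_k)$ and $G_k$ are nonnegative multiples of the same advantage. The inner product of these two vectors is therefore nonnegative, and
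$$\langle\nabla W(\theta_k),G_k\rangle\ge-2H^2\|\tilde r_k-\bar r\|\,\|G_k\|.$$
Smoothness of $W$ yields, for a constant $C'$,
$$W(\theta_{k+1})-W(\theta_k)\ge\langle\nabla W(\theta_k),\zeta_k\rangle-2H^2\eta_k\|G_k\|\,\|\tilde r_k-\bar r\|-C'\big(\eta_k^2\|G_k\|^2+\|\zeta_k\|^2\big).$$
By (A2) and (11), the right side is the general term of a convergent series. Subtracting its partial sums from $W(\theta_k)$ leaves a bounded nondecreasing sequence. Hence $W(\theta_k)$ converges.

This holds for every $s$, so $Q_{\bar r}^{\pi_k}$ and $A_{\bar r}^{\pi_k}$ converge. Finally, $|A_k-A_{\bar r}^{\pi_k}|\le2H\|\tilde r_k-\bar r\|\to0$. ∎

## C Proof of Lemma 5.7 and Theorem 5.8

**Proof of Lemma 5.7.** Set $\phi_k=\theta_k+\sum_{j\ge k}\zeta_j$. Then $\phi_k-\theta_k\to0$ and $\phi_{k+1}=\phi_k+\eta_kG_k$. By (4), $\sum_a\phi_k(s,a)$ does not depend on $k$.

Call $s$ *active* if $\sum_k\eta_kd_k(s)=\infty$. Fix an active state $s$ and define its clock increments
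$$w_k=\frac{\eta_kd_k(s)}{\sum_be^{\theta_k(s,b)}},\qquad\text{so that}\qquad\eta_k\lambda_k(s,a)=w_ke^{\theta_k(s,a)}.$$
Since $\eta_kG_k\to0$, the mean value theorem gives
$$e^{-\phi_{k+1}(s,a)}-e^{-\phi_k(s,a)}=-(1+o(1))\,w_kA_k(s,a).\tag{12}$$

Suppose $\sum w_k<\infty$. By (12), each $\phi_k(s,a)$ is bounded below. Their sum over $a$ is constant, so they are all bounded. Then $w_k\ge c\,\eta_kd_k(s)$ for some $c>0$, which contradicts the activity of $s$. Thus $\sum w_k=\infty$.

If $\lim A_k(s,a)>0$, then (12) would drive a positive sequence to $-\infty$. So $\lim A_k(s,a)\le0$.

Next suppose $\sum\eta_k\lambda_k(s,a)<\infty$. Then $\phi_k(s,a)$ is bounded by (4). This gives $\eta_k\lambda_k(s,a)\ge c\,w_k$ for some $c>0$, again a contradiction.

Both conclusions therefore hold at active states. By (3), every state in the support of $\xi$ is active, and so is every possible successor of an active state. Hence all reachable states are active. ∎

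**Proof of Theorem 5.8.** An optimal occupancy measure $\lambda^*$ is supported on reachable states. Concavity and (5) give
$$0\le R^*-R(\theta_k)\le\sum_{s,a}\lambda^*(s,a)A_{r_k}^{\pi_k}(s,a).$$
Since $\chi_k\to0$, Lemma 5.7 shows that the right side has a nonpositive limit. ∎

## D Proof of Theorem 5.9

Smoothness and $\eta\le1/L_\theta$ give
$$R(\theta_{k+1})-R(\theta_k)\ge\eta\langle g_k,g_k+e_k\rangle-\frac\eta2\|g_k+e_k\|^2=\frac\eta2\|g_k\|^2-\frac\eta2\|e_k\|^2.$$
Take $\tilde r_k=r_k$, $\zeta_k=\eta e_k$ and $b_k=\frac\eta2\|e_k\|^2$. Then $0\le\beta_k=o(1/k)$, and the sequence is admissible. By Theorem 5.8, $R_\infty=R^*$, so $R^*-R(\theta_k)\le D_k$.

For all $k$ beyond some $k_0$, we have $\beta_k\le\kappa/k$ and, by (8),
$$D_{k+1}\le D_k-\frac{[D_k-\beta_k]_+^2}{2\kappa}.$$
We use the convention $1/0=\infty$ and consider two cases.

- If $D_k\ge2\kappa/k$, then $D_{k+1}\le D_k-D_k^2/(8\kappa)$. Hence $1/D_{k+1}\ge1/D_k+1/(8\kappa)$.
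- Otherwise $1/D_{k+1}\ge k/(2\kappa)\ge(k+1)/(8\kappa)$.

By induction, $1/D_k\ge(k-k_0)/(8\kappa)$, which proves the theorem. For later use, (8) also gives, for large $k$,
$$\sum_{j\ge k}\|\theta_{j+1}-\theta_j\|^2\le4\eta(D_k+\beta_k)\le\frac{33|\mathcal S||\mathcal A|}{k}.\tag{13}$$
∎

## E Proof of Theorem 5.10

We verify that the sequence is almost surely admissible. We have $\|\hat\lambda\|\le T$ and $\|\hat g\|\le2\ell T^2$, and $T$ has moments of every order.

**(A2).** The vectors $\zeta_k=\eta_k(\hat g(\tau_k|\theta_k,\tilde r_k)-G_k)$ are martingale differences with $\mathbb E\|\zeta_k\|^2=\mathcal O(k^{-3/2})$. Thus $\sum\|\zeta_k\|^2<\infty$ almost surely, and the other two series converge by the martingale convergence theorem. The last series is linear in $r$. It suffices to treat a basis of reward vectors, so a single null set serves all $r$.

**(A1).** Let $m_j=\hat\lambda(\tau_j)-\lambda_j$, which is a martingale difference. Unrolling the running average gives
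$$\tilde\lambda_{k+1}-\lambda_{k+1}=\sum_{j\le k}c_{jk}\big(j^{-1/2}m_j-(\lambda_{j+1}-\lambda_j)\big),\qquad c_{jk}=\prod_{i=j+1}^k(1-i^{-1/2})\le e^{-(k-j)/\sqrt k}.$$
Fix $p\ge2$. By the inequalities of Burkholder and Minkowski, and by Lemma 5.2, the $L^p$ norm of this sum is
$$\mathcal O\Big(\big(\textstyle\sum_jc_{jk}^2/j\big)^{1/2}+\sum_jc_{jk}\,j^{-3/4}\Big)=\mathcal O(k^{-1/4}).$$
Hence $\|\chi_k\|_{L^p}=\mathcal O(k^{-1/4})$. Taking $p=6$ shows that $\chi_k\to0$ almost surely. Also $\mathbb E[\eta_k\chi_k^{3/2}]=\mathcal O(k^{-9/8})$, which is summable.

**(A3).** We have $\langle g_k,G_k\rangle\ge\frac12\|g_k\|^2-2H^4\chi_k^2$. By smoothness, the ascent inequality holds with
$$b_k=2H^4\eta_k\chi_k^2+\frac{L_\theta}2\|\theta_{k+1}-\theta_k\|^2-\langle g_k,\zeta_k\rangle.$$
The first two terms have $L^2$ norm $\mathcal O(k^{-5/4})$. The third is a martingale difference with variance $\mathcal O(k^{-3/2})$. So $\sum b_k$ converges almost surely, and $\|\beta_k\|_{L^2}=\mathcal O(k^{-1/4})$. Therefore $\mathbb E[\eta_k|\beta_k|^{3/2}]=\mathcal O(k^{-9/8})$, which is summable.

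Theorem 5.8 completes the proof. ∎

## F Proof of Lemma 5.11 and Theorem 5.12

**Proof of Lemma 5.11.** Here $C$ denotes a polynomial in $H,\ell,L$ that may change from line to line. Let $\Delta_k=\|\theta_k-\theta_{k-1}\|\le1/(8H)$. Lemma 5.2 gives $|1-\omega|\le2T\Delta_ke^{T/(4H)}$ and
$$\|\hat g(\tau|\theta_k,\tilde r_k)-\omega\hat g(\tau|\theta_{k-1},\tilde r_{k-1})\|\le2T^2\big(\|\tilde r_k-\tilde r_{k-1}\|+\ell\Delta_k+\ell|1-\omega|\big).$$
Since $\gamma\le e^{-1/H}$, we have $\mathbb E[T^pe^{T/(2H)}]=\mathcal O(H^p)$ for each fixed $p$.

Condition on the history before an iteration $k$ that is not the first of its epoch. The summands $(1-\omega)\hat\lambda(\tau)$ have second moment at most $C\Delta_k^2$. The same bound follows for $\tilde\lambda_k-\tilde\lambda_{k-1}$, then for $\tilde r_k-\tilde r_{k-1}$, and then for the summands of the gradient update.

Within an epoch, $\tilde\lambda_k-\lambda_k$ and $\tilde g_k-G(\theta_k,\tilde r_k)$ are martingales. For the second process, this uses that $\tilde r_k$ is fixed before the second batch is drawn. Their initial second moments are at most $C/N_i$. Each increment has conditional second moment at most
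$$C\Delta_k^2/B_k\le C/(2^iN_i).$$
An epoch has fewer than $2^i$ increments, so both second moments remain at most $C/N_i$. Since $\|G(\theta_k,\tilde r_k)-g_k\|\le2H^2L\|\tilde\lambda_k-\lambda_k\|$, we obtain $\mathbb E\|\tilde g_k-g_k\|^2\le C/N_i$.

Finally, $\|\eta g_k\|\le2\ell H^2/L_\theta\le1/(8H)$. The truncation is thus a projection onto a ball that contains $\eta g_k$, so $\|e_k\|\le\|\tilde g_k-g_k\|$. ∎

**Proof of Theorem 5.12.** Lemma 5.11 gives
$$\mathbb E\sum_k\|e_k\|\le\sqrt C\sum_ii^{-2},\qquad\mathbb E\sum_kk\|e_k\|^2\le C\sum_ii^{-4}.$$
So Theorem 5.9 and (13) apply almost surely. In particular, the gap is at most $9\kappa/k$ for all large $k$.

By (13), a sufficiently late epoch $i$ uses at most
$$2N_i+2^i+2^{i+1}N_i\sum_{j\ge2^{i-1}}\|\theta_{j+1}-\theta_j\|^2=\mathcal O(|\mathcal S||\mathcal A|N_i)$$
trajectories. Let $n_0$ count the trajectories used in the finitely many epochs before both bounds take effect. The first $k$ iterations then use at most $n_0+\mathcal O(|\mathcal S||\mathcal A|k^2\log^4k)$ trajectories. Take $k=\lceil9\kappa/\epsilon\rceil$. ∎

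## G Proof of Theorem 6.1

**Step 1. The MDP.** The states are $1,\dots,n$ and an absorbing state with zero reward. The initial state is $1$, and $\gamma=1-1/(10n)$. There are two actions.

- *Stop* leads to the absorbing state. It pays $2/3$ at states $h<n$ and $1$ at state $n$.
- *Go* pays nothing. It leads from $h<n$ to $h+1$, and from $n$ to the absorbing state.

Thus $R^*=\gamma^{n-1}\ge0.9$. Let $z_k(h)=\theta_k(h,\text{stop})-\theta_k(h,\text{go})$, and let $p_k(h)=1/(1+e^{z_k(h)})$ be the probability of *go*.

Let $K$ be the first index with $z_K(n)>\log2$. For $k<K$, the value of state $n$ is at most $2/3$. So all values are at most $2/3$, and the gap exceeds $1/5$. It remains to bound $K$ from below.

For $k<K$, let $\Gamma_k(h)$ be the action-value of *stop* minus that of *go*. Then $\Gamma_k(n)=1$, while $\Gamma_k(h)\ge c:=\frac23(1-\gamma)=1/(15n)$ for $h<n$. By (4), an exact step increases $z_k(h)$ by $2v_k(h)\Gamma_k(h)$, where
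$$v_k(h)=\eta_kd_k(h)\,p_k(h)(1-p_k(h)).$$
In case (i) we read $\eta_k=\eta$.

**Step 2. Controlling the errors.** We claim that, for all $k\le K$,
$$z_k(h)\ge c\sum_{j<k}v_j(h)-\frac14\quad(h<n),\qquad z_k(n)\le\sum_{j<k}\eta_jd_j(n)+\frac14.\tag{14}$$
In case (i) this is immediate, since the errors change each $z_k(h)$ by at most $1/4$ in total.

In case (ii), a trajectory has total reward in $[0,1]$. It visits $h$ at most once, and does so with probability $d_k(h)$. Conditionally on the past, the increment $X=z_{k+1}(h)-z_k(h)$ therefore satisfies
$$|X|\le2\eta_k,\qquad\mathbb EX=2v_k(h)\Gamma_k(h),\qquad\mathbb EX^2\le4\eta_kv_k(h).$$
Let $\alpha=4\log(n/\delta)$, so that $\alpha\eta_k\le c/4$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get, for $k<K$,
$$\mathbb Ee^{-\alpha X}\le e^{-\alpha cv_k(h)}\quad(h<n),\qquad\mathbb Ee^{\alpha X}\le e^{3\alpha v_k(n)}\le e^{\alpha\eta_kd_k(n)}\quad(h=n).$$
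Apply Ville's maximal inequality to the resulting supermartingales, stopped at $K$. It shows that (14) fails with probability at most $ne^{-\alpha/4}=\delta$.

**Step 3. The tower.** Assume (14) and $K<\infty$. Define $y_k(h)=\frac c3\sum_{j<k}\eta_jd_j(h)$, whose increments are at most $1/4$.

For $h<n$, (14) gives $1-p_k(h)\ge1/3$. Also $d_k(h+1)\le d_k(h)p_k(h)$. Substituting both into (14) yields $z_k(h)\ge y_k(h+1)-1/4$. Therefore
$$y_{k+1}(h)-y_k(h)\ge\big(1+e^{y_k(h+1)-1/4}\big)\big(y_{k+1}(h+1)-y_k(h+1)\big).$$
We have $e^{y+t}-e^y\le te^{y+1/4}$ for $0\le t\le1/4$, and $e^{-1/2}\ge1/2$. Summing over $k<K$ thus gives
$$y_K(h)\ge\Phi\big(y_K(h+1)\big),\qquad\Phi(y)=y+\tfrac12(e^y-1).$$

By (14), $y_K(n)\ge\frac c3(\log2-\frac14)\ge1/(135n)$. Since $\Phi(y)\ge3y/2$, the value reaches $4$ within $\lceil\log_{3/2}(540n)\rceil$ applications of $\Phi$. For $y\ge4$ we have $\Phi(y)/2\ge e^{y/2}$. The remaining $n'$ applications give $K\ge y_K(1)\ge\exp^{(n')}(1)$. ∎

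## H Proof of Theorem 6.2

Write $m=|\mathcal A|$. Let $V_k,Q_k,A_k$ be the value functions of $\pi_k$, and let $V^*$ be the optimal value function. We have $|A_k|\le H$, so $|\eta g_k(s,a)|\le1$.

**Step 1. Monotonicity.** As in [6], $\sum_a\pi_{k+1}(a|s)A_k(s,a)$ is a positive multiple of
$$\sum_a\pi_k(a|s)A_k(s,a)e^{\eta g_k(s,a)}\ge\sum_a\pi_k(a|s)A_k(s,a)=0.$$
The inequality holds because $g_k(s,a)A_k(s,a)\ge0$. By (5), applied from each initial state, $V_k$ and $Q_k$ are nondecreasing in $k$.

**Step 2. Quantitative clocks.** Define
$$Z_k(s)=\sum_ae^{\theta_k(s,a)},\qquad w_k(s)=\frac{\eta d_k(s)}{Z_k(s)},\qquad x_k(s)=1+2H\sum_{j<k}w_j(s),$$
$$t_k=1+\eta H^2(k-1),\qquad\nu_k(s,a)=\eta H^2\sum_{j<k}\lambda_j(s,a),\qquad\nu_k(s)=\sum_a\nu_k(s,a).$$

Step $k$ changes $e^{-\theta_k(s,a)}$ by at most $2w_k(s)|A_k(s,a)|$. Since $\sum_a\theta_k(s,a)=0$, we have $Z_k(s)\ge m\ge2$. Therefore
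$$e^{-\theta_k(s,a)}\le x_k(s)\le t_k.$$
The zero sum also gives $Z_k(s)\le mx_k(s)^{m-1}$. It follows that
$$\nu_k(s)\le mHx_k(s)^m,\qquad\nu_k(s,a)\ge\frac H2\sum_{j<k}\frac{x_{j+1}(s)-x_j(s)}{x_j(s)}\ge\frac12\log x_k(s).\tag{15}$$

**Step 3. One Bellman backup.** Put $\epsilon'=\epsilon/(4H)$. We claim that, for $j\le k$,
$$\nu_k(s)>mH\left(\frac{20H^2t_j}{\epsilon}\right)^m\quad\Longrightarrow\quad V_k(s)\ge\max_aQ_j(s,a)-\epsilon'.\tag{16}$$
Suppose the conclusion fails. By monotonicity, some action has $A_i(s,a)>\epsilon'$ for all $i\in[j,k]$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, step $i$ decreases $e^{-\theta_i(s,a)}$ by at least $w_i(s)\epsilon'/2$. Hence
$$x_j(s)\ge e^{-\theta_j(s,a)}\ge\frac{\epsilon'}{4H}\big(x_k(s)-x_j(s)\big).$$
This gives $x_k(s)\le5Ht_j/\epsilon'=20H^2t_j/\epsilon$. By (15), the premise of (16) fails too.

**Step 4. Proof of (i).** Let $M=40H^3/(\epsilon\xi_{\min})$. We have $\nu_k(s)\ge\xi_{\min}(t_k-1)$, and the increments of $t_k$ are at most $1$. So, starting from index $j$, the premise of (16) holds at every state for some $k$ with
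$$t_k\le2+\frac{mH}{\xi_{\min}}\left(\frac{20H^2t_j}\epsilon\right)^m\le(Mt_j)^m.$$
Call the passage from $j$ to $k$ a round. Since $m\ge2$, we have $M^2t_k\le(M^2t_j)^m$. Thus $J$ rounds finish with $t_k\le M^{2m^J}$.

Each round replaces $E=\|V^*-V\|_\infty$ by at most $\gamma E+\epsilon'$. The final error is at most $\gamma^JH+H\epsilon'\le\epsilon$. The number of steps is $k-1\le t_k/\eta$.

**Step 5. Proof of (ii).** Let $p=\epsilon'/(H|\mathcal S|)$ and $M=20m|\mathcal S|H^2/\epsilon$. Define
$$\mathcal S_0=\{s:\xi(s)\ge p\},\qquad\mathcal S_{h+1}=\mathcal S_h\cup\{s':\gamma P(s'|s,a)\ge p\text{ for some }s\in\mathcal S_h,\ a\in\mathcal A\}.$$
Let $\nu_k^h=\min_{s\in\mathcal S_h}\nu_k(s)$. By (3), a state $s'$ added through $(s,a)$ has $\nu_k(s')\ge p\,\nu_k(s,a)$. Together with (15), this gives
$$p(t_k-1)\le\nu_k^0,\qquad\nu_k^h\le mH\exp(2m\nu_k^{h+1}/p)\le M\exp(M\nu_k^{h+1}).\tag{17}$$

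For $y\ge M$, each of $Me^{My}$, $M(My)^M$ and $2+My$ is at most $\exp^{(2)}(y)$. Suppose $t_j\le y$ with $y\ge M$. As long as the premise of (16) fails somewhere in $\mathcal S_J$, we have $\nu_k^J\le\exp^{(2)}(y)$. Then (17) gives $\nu_k^0\le\exp^{(2J+2)}(y)$. Hence the premise holds throughout $\mathcal S_J$ at an index with $t_k\le\exp^{(2J+4)}(y)$. So $J$ such rounds finish with $t_k\le\exp^{(2J(J+2))}(M)$.

Let $E_i$ be the maximum of $V^*-V$ over $\mathcal S_{J-i}$ after round $i$, so that $E_0\le H$. Apply (16) at $s\in\mathcal S_{J-i-1}$ with an optimal action. Successors outside $\mathcal S_{J-i}$ contribute at most $|\mathcal S|pH=\epsilon'$ to the error, so $E_{i+1}\le\gamma E_i+2\epsilon'$. Initial states outside $\mathcal S_0$ contribute at most another $\epsilon'$. The final gap is therefore at most $\gamma^JH+2H\epsilon'+\epsilon'\le\epsilon$. ∎

## I Proof of Proposition 6.3

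Let $\pi_-$ and $\pi_+$ be the probabilities of the arms with rewards $-1$ and $1$, and let $R=\pi_+-\pi_-$. In the region $u\le-5$, $v\le1$, we have $\pi_+/\pi_-=e^{u+v}\le e^{-4}$ and $-e^{-5}\le R<0$. Hence
$$\partial_uR=-\pi_-(1+R)+2\pi_+(1-R)\in[-1,-\pi_-/2],\qquad0\le\partial_vR=\pi_+(1-R)\le2e^{u+1}\pi_-.$$
A step from this region decreases $u$ by some $t\le1$ and increases $v$ by at most $4e^{u+1}t$. The total increase of $v$ is thus at most $4e^2\int_{-\infty}^{-5}e^u\,du<1$. The iterates never leave the region, so $R<0$ throughout. ∎
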